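# Counting Mixture Components in Importance Sampling for Level Crossing Probabilities

Claude

*Autonomous unpublished manuscript*

When a large deviations change of measure fails, the standard repair is to mix several changes of measure, one for each way the rare event can occur. We ask how many are needed. The event is that a light-tailed random walk in fixed dimension ever leaves a convex set dilated by a large factor $x$, and each component of the mixture may be any law with independent increments. Up to powers of $\log x$, the number of components needed for bounded relative error is the running maximum of the factor multiplying the exponential decay of the probability. If this factor has order $x^\beta$ with $\beta>0$, so does the number of components. If it is bounded, $O(\log x)$ exponential twists suffice. This logarithm cannot be removed. Suppose the boundary is smooth at a unique, nondegenerate most likely exit point, and in some direction is more than half as curved there as the level surface of the rate function. Then no mixture of bounded size is asymptotically efficient, and bounded relative error requires order $\log x$ components. In the plane we find the sharp constant.

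*Subject classifications.* 60F10, 60G50, 65C05.

*Key words and phrases.* Importance sampling, rare events, random walks, mixtures, bounded relative error.

## 1. Introduction

Siegmund [11] showed that a one-dimensional level crossing probability can be estimated efficiently with the single exponential twist suggested by its decay rate. Glasserman and Wang [6] showed that this recipe can fail badly in two dimensions. They traced the failure to a second way for the rare event to occur, and they repaired it by giving each way its own twist. Their diagnosis suggests that one needs as many changes of measure as there are ways. But an event defined by a curved boundary may have a continuum of ways or only one, depending on how one counts.

We take the number of changes of measure as the quantity to be computed, for exit of a light-tailed walk from a convex set and for components with independent increments. There are two main conclusions. First, although [6] warns that a first moment does not control a second moment, the first moment does determine this number up to logarithmic factors, with no smoothness assumption on the boundary (Theorem 1). Second, counting local minima of the rate function can give the wrong answer. Replace the maximum of two coordinates in the example of [6] by the Euclidean norm of their positive parts. For suitable normal increments, the rate function then has a single local minimum on the boundary, yet every mixture of bounded size has exponentially growing relative error (Theorem 2).

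Mixtures of twists go back to Sadowsky and Bucklew [10]. Dieker and Mandjes [4] give conditions for the efficiency of twisting, and Collamore [3] treats multidimensional ruin problems. The closest upper bound is that of Chan and Lai [2]. They obtain bounded relative error from a continuous mixture when the most likely points form a smooth, nondegenerate manifold and the horizon is proportional to the level. The closest lower bound we know is that of Song and Fellouris [12]. For finitely many convex targets, they show that an efficient mixture of twists must contain the twist of each most likely target. That bound equals one when the most likely target is unique.

The curvature threshold $1/2$ is known for a single twist in Gaussian problems; see Li, Reimann, Schorlepp and Stadler [7], Assumption 2.3 and Proposition 3.1. That paper and Wang, Katsevich and Tong [13] construct curvature-corrected proposals outside the class studied here. Ma, Wu and Yang [9] count components in the different problem of approximating a Gaussian mixture to high accuracy. We know of no earlier lower bound on the size of an efficient mixture that grows with the rarity of the event.

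Section 3 treats general convex boundaries and Section 4 those with one most likely exit point. Section 5 contains the proofs.

## 2. Problem setting

Let $X_1,X_2,\ldots$ be i.i.d. in $\mathbb R^d$, $d\ge2$, with partial sums $S_n$, natural filtration $\mathcal F_n$ and cumulant generating function $\psi$. We assume throughout that $X_1$ has nonsingular covariance, and that $D=\{\psi\le0\}$ is compact and lies in the interior of the domain of $\psi$. Let $U\subset\mathbb R^d$ be nonempty and compact, with $u\cdot EX_1<0$ for all $u\in U$. Set
$$
h(s)=\max_{u\in U}u\cdot s,\qquad T=\inf\{n:h(S_n)>x\},\qquad \alpha(x)=P(T<\infty).
$$
The level crossing example of [6] has $U=\{(1,0),(0,1)\}$. Positive constants $c,C$ may change from line to line but never depend on $x$ or on the mixture. The symbol $\asymp$ denotes equality up to such constants.

For $\theta$ on the surface $\Gamma=\{\psi=0\}$, let $P_\theta$ make the increments i.i.d. with density $p_\theta(s)=e^{\theta\cdot s}$ relative to their original law. Their mean is then $\mu_\theta=\nabla\psi(\theta)$. The rate function for reaching $s$ is
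$$
I(s)=\max_{\theta\in D}\theta\cdot s .
$$
For $s\ne0$ the maximizer is $\nabla I(s)$, the unique $\theta\in\Gamma$ for which $\mu_\theta$ is a positive multiple of $s$. By the implicit function theorem, $I$ is real analytic away from the origin, and the kernel of $\nabla^2I(s)$ is spanned by $s$. Since $I$ vanishes only on the ray through $EX_1$,
$$
I(s)\ge c|s|\quad\text{whenever }h(s)\ge0. \tag{1}
$$

Let $\gamma=\min\{I(y):h(y)=1\}>0$. On $\Gamma_+=\{\theta\in\Gamma:h(\mu_\theta)>0\}$ define
$$
t(\theta)=1/h(\mu_\theta),\qquad g(\theta)=t(\theta)\,\theta\cdot\mu_\theta-\gamma\ \ge0 .
$$
Under $P_\theta$ the walk exits at about time $t(\theta)x$, and $g(\theta)$ is the excess cost of exiting in this way. By (1), $\Gamma_0=\{\theta\in\Gamma_+:g(\theta)\le1\}$ is compact. Put $t_0=\min_{\Gamma_0}t>0$.

A *$K$-mixture* is a probability measure $Q=\sum_{k=1}^Kw_kQ_k$ such that the increments are independent under each $Q_k$. They need not be identically distributed or exponentially twisted, and the weights and components may depend on $x$. We require $P\ll Q$ on the $\mathcal F_T$-measurable subsets of $\{T<\infty\}$. Let $L$ be the likelihood ratio there, and set $L=0$ on $\{T=\infty\}$. Then $E_QL=\alpha(x)$. For a mixture of twists $\theta_k\in\Gamma$,
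$$
L=\Big(\sum_kw_ke^{\theta_k\cdot S_T}\Big)^{-1}\mathbf 1_{\{T<\infty\}}. \tag{2}
$$

A family of mixtures has *bounded relative error* if $E_Q[L^2]/\alpha^2(x)$ is bounded. It is *asymptotically efficient* if this ratio is $e^{o(x)}$. We study
$$
M_K(x)=\inf\big\{E_Q[L^2]/\alpha^2(x):Q\text{ is a }K\text{-mixture}\big\}\ \ge1 .
$$
The *required number of components* has order $k(x)$ if $O(k(x))$ components suffice for bounded relative error, and every family with bounded relative error uses at least a positive multiple of $k(x)$ for large $x$.

## 3. General convex boundaries

Define
$$
N(x)=e^{\gamma x}\alpha(x),\qquad \bar N(x)=\sup_{0<v\le x}N(v).
$$
Call a set *$r$-separated* if its points are at mutual distance at least $r$. The scale at which a path of length $x$ distinguishes two twists is $x^{-1/2}$. A natural weighted count of the ways to exit is therefore
$$
W(x)=\sup\Big\{\sum_{\theta\in F}e^{-xg(\theta)}:F\subset\Gamma_0\text{ is }x^{-1/2}\text{-separated}\Big\}.
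$$

**Proposition 1.** *For $x>0$, $N(x)\asymp W(x)$. In particular, $c\le N(x)\le C(1+x)^{(d-1)/2}$.*

**Theorem 1.** *The following hold for all sufficiently large $x$.*

(i) *For every $K\ge1$,*
$$
M_K(x)\ge c\exp\big\{c\,(\bar N(x)/K)^{2/(d-1)}\big\}.
$$

(ii) *Let $\ell(x)=1+\log^+(N(x/2)/N(x))$. There is a mixture of at most*
$$
C\,\ell(x)^{(d-1)/2}\sum_{j=0}^{\lceil\log_2x\rceil}N(2^{-j}x)
$$
*twists for which $L\le C\alpha(x)$ and $E_QT\le Cx$.*

Proposition 1 gives $\ell(x)=O(\log x)$, so the following is immediate.

**Corollary 1.** (i) *Bounded relative error requires at least a positive multiple of $\bar N(x)$ components, and $C\bar N(x)(\log x)^{(d+1)/2}$ twists suffice.*

(ii) *If $\alpha(x)\asymp x^\beta(\log x)^{\beta'}e^{-\gamma x}$ as $x\to\infty$, with $\beta>0$, the required number of components has order $x^\beta(\log x)^{\beta'}$.*

(iii) *If $\alpha(x)\asymp e^{-\gamma x}$, then $O(\log x)$ twists give bounded relative error.*

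For an example, let $U$ be a compact subset of $\Gamma\setminus\{0\}$, so that $T$ is the stopping time of a one-sided generalized likelihood ratio test. Then $\gamma=1$ and $g$ vanishes on $U$. By (3) below, $g(\theta)\ge c\operatorname{dist}(\theta,U)^2$ on $\Gamma_0$. Hence $N(x)$ has the order of the largest $x^{-1/2}$-separated subset of $U$. If $U$ has interior in $\Gamma$, the required number of components has order $x^{(d-1)/2}$. Cantor sets produce every smaller positive exponent.

## 4. Boundaries with one most likely exit point

Suppose that $I$ has a unique minimizer $y_*$ on $\{h=1\}$ and that $h$ is $C^2$ near $y_*$. The large deviations twist is $\theta_*=\nabla I(y_*)$. Since $\gamma h\le I$ with equality at $y_*$, we have
$$
\gamma\nabla h(y_*)=\theta_*,\qquad 0\le\gamma\nabla^2h(y_*)\le\nabla^2I(y_*).
$$
Let $1\ge\kappa_1\ge\dots\ge\kappa_{d-1}\ge0$ be the eigenvalues of $\gamma\nabla^2h(y_*)$ relative to $\nabla^2I(y_*)$ on the tangent space $\theta_*^\perp$. In the plane, $\kappa_1$ is the curvature of $\{h=1\}$ at $y_*$ divided by that of $\{I=\gamma\}$. We call the exit *simple* if, in addition to the assumptions just made, $\kappa_1<1$.

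**Proposition 2.** *If the exit is simple, then $\alpha(x)\asymp e^{-\gamma x}$. Under $P_{\theta_*}$, almost surely $T<\infty$ and $-x^{-1}\log L\to\gamma$.*

Thus $P_{\theta_*}$ is consistent with large deviations in the sense of condition (6) of [6], and Corollary 1(iii) applies. When $1/2<\kappa_1<1$, put
$$
\rho=\sqrt{2(1-\kappa_1)},\qquad R=\frac{1+\rho}{1-\rho}.
$$

**Theorem 2.** *Suppose the exit is simple.*

(i) *If $\kappa_1<1/2$, a fixed finite mixture of twists has bounded relative error.*

(ii) *If $\kappa_1>1/2$, then for each $r>R$ there are constants such that*
$$
M_K(x)\ge cK^{-C}\exp(cx\,r^{-K}),\qquad K\ge1,\ x\ge C.
$$
*Hence no family of mixtures of bounded size is asymptotically efficient, and the required number of components has order $\log x$.*

(iii) *Suppose $\kappa_1>1/2$ and $\kappa_i<1/2$ for all $i\ge2$, the latter being vacuous when $d=2$. Then for each $r\in(1,R)$ there are constants such that mixtures of twists achieve*
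$$
M_K(x)\le C\exp(Cx\,r^{-K}),\qquad K\ge C,\ x\ge C.
$$

In the setting of (iii), take $K=\lfloor b\log x\rfloor$. If $b>1/\log R$, then $M_K(x)$ is bounded. If $0<b<1/\log R$, then
$$
\log M_K(x)=x^{1-b\log R+o(1)}.
$$
So $1/\log R$ is the sharp constant.

At the critical curvature, the answer depends on the sign of
$$
\Phi(y)=I(y)+\theta_*\cdot y-2\gamma .
$$

**Theorem 3.** *Suppose the exit is simple, $d=2$, $\kappa_1=1/2$ and $h$ is real analytic near $y_*$.*

(i) *If $\Phi\ge0$ on a neighborhood of $y_*$ in $\{h=1\}$, a bounded number of twists gives bounded relative error.*

(ii) *Otherwise, $C\log\log x$ twists give bounded relative error. Conversely, for large $x$, every mixture of at most $c\log\log x$ components, each with i.i.d. increments, has $E_Q[L^2]\ge\exp(x^{3/4})\,\alpha^2(x)$.*

One family exhibits all three regimes. Let $X_1$ be bivariate normal with means $-1$, variances $1$ and correlation $(\nu-1)/(\nu+1)$, where $\nu\ge3$. Let $U=\{u\ge0:|u|=1\}$, so that $T=\inf\{n:|S_n^+|>x\}$, with the positive part taken coordinatewise. In the coordinates $v=(s_1+s_2)/\sqrt2$ and $v'=(s_1-s_2)/\sqrt2$,
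$$
I=\frac\gamma2\Big(v+\sqrt{v^2+\nu v'^2}\Big),\qquad \theta_*\cdot s=\gamma v .
$$
The boundary is a quarter circle continued by two tangent rays. On the arc, $I=(\gamma/2)(v+\sqrt{\nu-(\nu-1)v^2})$, which is strictly decreasing in $v\in[1/\sqrt2,1]$. Along the rays, $I$ is strictly convex with nonnegative initial slope. So $I$ increases strictly along the boundary in both directions from the diagonal, and there is no secondary local minimum. Here $\kappa_1=2/\nu$, and the cases are as follows.

- For correlation above $3/5$, a fixed finite mixture has bounded relative error.
- For correlation $3/5$, $\Phi=(\gamma/2)(3v+\sqrt{4-3v^2}-4)$ is negative on the arc for $v<1$. Order $\log\log x$ i.i.d. components are necessary and sufficient.
- For correlation in $[1/2,3/5)$, order $\log x$ components are necessary and sufficient. At correlation $1/2$ the sharp constant is $1/\log(5+2\sqrt6)\approx0.436$.

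**Remarks.** (a) The constant $R$ has a short heuristic explanation. In suitable units, an exit at displacement $z$ from $y_*$ has relative probability $\exp(-x\rho^2z^2/4)$. The second moment stays under control if such exits are sampled with at least the square of this probability. A twist aimed at displacement $\sigma$ samples them with probability $\exp(-x(z-\sigma)^2/2)$. It therefore handles $z$ only if $|z-\sigma|\le\rho|z|$, which is an interval whose endpoints have ratio $R$. Both signs of $z$, and all scales from $x^{-1/2}$ to $1$, must be handled.

(b) Suppose $d=2$, the minimizer is unique and $h$ is analytic near it. If $\kappa_1=1$, then $g$ vanishes to some order $2k\ge4$, and Proposition 1 gives $N(x)\asymp x^{1/2-1/(2k)}$. Thus, for such planar boundaries, the required number of i.i.d. components always has one of the orders
$$
1,\qquad \log\log x,\qquad \log x,\qquad x^{1/2-1/(2k)}\quad(k\ge2).
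$$

(c) The repaired level crossing estimator of [6] splits $\{T<\infty\}$ into events in $\mathcal F_T$, estimates each under its own measure and adds the results. With $K$ such events, choose one term uniformly at random and multiply it by $K$. The conditional expectation of this variable given $\mathcal F_T$ is the likelihood ratio of the uniform mixture. By Jensen's inequality, the sum has relative second moment at least $M_K(x)/K$. So Theorem 2(ii) also covers estimators of this form.

(d) The lower bounds concern variance and finite mixtures of laws with independent increments. They do not apply to state-dependent schemes [5], to continuous mixtures [2] or to criteria that disregard very unlikely large weights [1]. We have not determined the sharp constant when $\kappa_2\ge1/2$, nor whether the lower bound in Theorem 3 extends to time-dependent components.

## 5. Proofs

We begin with some geometry. On $D$, the eigenvalues of $\nabla^2\psi$ are bounded above and away from zero. For $\theta,\eta\in\Gamma$ we therefore have $|\mu_\theta-\mu_\eta|\ge c|\theta-\eta|$. Taylor's theorem gives, for some $\zeta$ between them,
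$$
(\eta-\theta)\cdot\mu_\eta=\tfrac12(\eta-\theta)^\top\nabla^2\psi(\zeta)(\eta-\theta). \tag{3}
$$
If $h(s)>0$ and $\eta=\nabla I(s)$, then $\eta\in\Gamma_+$ and $I(s)=(\gamma+g(\eta))h(s)$. By (1) and (3),
$$
\theta\cdot s\ge(1-C_0|\theta-\eta|^2)(\gamma+g(\eta))\,h(s),\qquad\theta\in\Gamma. \tag{4}
$$
Consequently, for each $\delta>0$, a sufficiently fine finite net $\Lambda_\delta$ of $\Gamma_+$ satisfies
$$
\max_{\theta\in\Lambda_\delta}\theta\cdot s\ge\gamma h(s)\quad\text{whenever }h(s)>0\text{ and }g(\nabla I(s))\ge\delta. \tag{5}
$$

We also use the following *packing bound*, valid because $\Gamma$ is a compact smooth hypersurface. An $r$-separated subset of $\Gamma$ has at most $C(1+\lambda)^{d-1}$ points in any ball of radius $\lambda r$. By greedy coloring, it splits into at most that many $\lambda r$-separated sets.

The lower bounds rest on two lemmas. The Cauchy–Schwarz step in the first is standard (see [2], proof of Theorem 2). The second uses the classical product property of Hellinger integrals. Given an integer $m$ and $a\in(0,1)$, let $q$ be the density on $\mathcal F_m$ of the part of $Q$ that is absolutely continuous with respect to $P$, and put
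$$
A(Q,\theta)=E_\theta\big[(qe^{-\theta\cdot S_m})^a\big]\le1 .
$$
For a mixture, subadditivity of $v\mapsto v^a$ gives
$$
A(Q,\theta)\le\sum_kw_k^aA(Q_k,\theta). \tag{6}
$$

**Lemma 1.** *Let $x\ge C$, let $F\subset\Gamma_0$ be $x^{-1/2}$-separated, and suppose $t_0x/2\le m\le t(\theta)x-x^{3/4}$ for all $\theta\in F$. Then*
$$
N(x)\ge c\sum_{\theta\in F}e^{-xg(\theta)},\qquad
e^{2\gamma x}E_Q[L^2]\ge c\sum_{\theta\in F}e^{-2xg(\theta)}\big(8A(Q,\theta)\big)^{-1/a}.
$$
*The constants do not depend on $F$, $m$, $a$ or $Q$.*

**Proof.** We first show that for $\theta\in F$ and $G\in\mathcal F_m$,
$$
P_\theta(G)\ge\tfrac34\quad\Longrightarrow\quad P(G,\ m<T<\infty)\ge ce^{-x(\gamma+g(\theta))}. \tag{7}
$$
Write $t=t(\theta)$ and $f=\gamma+g(\theta)$. Choose $u\in U$ with $u\cdot\mu_\theta=1/t$, and set
$$
\tau=\inf\{n:u\cdot S_n>x\}\ge T,\qquad \xi=\theta-fu,\qquad n_0=\lfloor tx\rfloor .
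$$
Then $\xi\cdot\mu_\theta=0$. The limits that follow are uniform over $\Gamma_0$, since the twisted laws have bounded third moments and uniformly nonsingular covariances.

By Kolmogorov's inequality, $\max_{n\le2tx}|S_n-n\mu_\theta|\le x^{0.6}$ with $P_\theta$-probability tending to one. For large $x$, this event implies $T>m$ and $|\tau-n_0|\le x^{0.7}$. If $\xi\ne0$, put $v=\xi/|\xi|$. Kolmogorov's inequality also gives
$$
\max_{|n-n_0|\le x^{0.7}}|v\cdot(S_n-S_{n_0})|\le x^{0.4}
$$
with probability tending to one. The Berry–Esseen theorem gives $P_\theta(v\cdot S_{n_0}\le-x^{0.4})\to1/2$. Thus, whether or not $\xi=0$,
$$
P_\theta(T>m,\ \xi\cdot S_\tau\le0)\ge\tfrac12-o(1).
$$

Lorden's inequality [8] bounds the mean overshoot:
$$
E_\theta[u\cdot S_\tau-x]\le \frac{E_\theta[(u\cdot X_1)^2]}{E_\theta[u\cdot X_1]}\le C. \tag{8}
$$
So the overshoot is below a constant with probability at least $15/16$. It follows that $H=G\cap\{T>m,\ \tau<\infty,\ \theta\cdot S_\tau\le fx+C\}$ has $P_\theta(H)\ge1/8$ for large $x$. Since $H\in\mathcal F_\tau$, we get $P(H)=E_\theta[e^{-\theta\cdot S_\tau};H]\ge ce^{-fx}$. This proves (7).

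Next, let $B_\theta=\{|S_m-m\mu_\theta|\le C\sqrt x\}$, with $C$ so large that $P_\theta(B_\theta)\ge7/8$. If $B_\theta$ meets $B_\eta$, then $|\theta-\eta|\le Cx^{-1/2}$. By the packing bound, no path lies in more than $C$ of these events. Summing (7) with $G=B_\theta$ proves the first assertion.

For the second, take $G_\theta=B_\theta\cap\{(qe^{-\theta\cdot S_m})^a\le8A(Q,\theta)\}$, and remove from it a $P$-null set carrying the singular part of $Q$ on $\mathcal F_m$. Markov's inequality gives $P_\theta(G_\theta)\ge3/4$, and by construction $Q(G_\theta)\le(8A(Q,\theta))^{1/a}$. The event $G_\theta\cap\{m<T<\infty\}$ belongs to $\mathcal F_T$, so Cauchy–Schwarz gives
$$
P(G_\theta,\ m<T<\infty)^2\le Q(G_\theta)\,E_Q[L^2;G_\theta].
$$
Apply (7) and sum over $F$, again using bounded overlap. □

The second lemma says that a product measure cannot be close to two distant twists. For $\theta,\eta\in\Gamma$ define $\Delta\ge0$ by
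$$
\Delta(\theta,\eta)^2=E\Big[\min\{p_\theta(X_1),p_\eta(X_1)\}\big(1-e^{-|(\theta-\eta)\cdot X_1|}\big)^2\Big].
$$
Suppose distinct $\theta,\eta$ tend to a common point $\theta'$. Fatou's lemma, applied along subsequences on which the direction of $\theta-\eta$ converges, gives
$$
\Delta(\theta,\eta)^2\ge(1-o(1))\,(\theta-\eta)^\top\nabla^2\psi(\theta')(\theta-\eta). \tag{9}
$$
Off the diagonal, $\Delta$ is positive and lower semicontinuous. By compactness, $\Delta(\theta,\eta)\ge c|\theta-\eta|$ on $\Gamma$.

**Lemma 2.** *Let $Q_k$ have independent increments, and define $J_k(\theta)\in[0,\infty]$ by*
$$
A(Q_k,\theta)=\exp\{-\tfrac12a(1-a)J_k(\theta)^2\}.
$$
*Then $J_k(\theta)+J_k(\eta)\ge\sqrt m\,\Delta(\theta,\eta)$ for all $\theta,\eta\in\Gamma$.*

**Proof.** The function $\phi(v,p)=av+(1-a)p-v^ap^{1-a}$ is convex in $v\ge0$, with minimum zero at $v=p$. If $v,p\in[p_-,p_+]$, its second derivative in $v$ is at least $a(1-a)p_-/p_+^2$. Hence, for $v\in[p_-,p_+]$,
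$$
\sqrt{\phi(v,p_-)}+\sqrt{\phi(v,p_+)}\ge\sqrt{\tfrac12a(1-a)p_-}\,\big(1-p_-/p_+\big). \tag{10}
$$
Both terms on the left increase as $v$ moves away from this interval, so (10) holds for all $v\ge0$.

Let $q_i$ be the density of the absolutely continuous part of the law of $X_i$ under $Q_k$. Since $Eq_i\le1$,
$$
E[q_i^ap_\theta^{1-a}]\le1-E\phi(q_i,p_\theta)\le\exp\{-E\phi(q_i,p_\theta)\}.
$$
Multiplying over $i\le m$ gives $\frac12a(1-a)J_k(\theta)^2\ge\sum_iE\phi(q_i,p_\theta)$, and likewise for $\eta$. Now apply (10) with $p_-=\min(p_\theta,p_\eta)$ and $p_+=\max(p_\theta,p_\eta)$, followed by Minkowski's inequality for the norm $(\sum_iE[Y_i^2])^{1/2}$. □

**Proof of Proposition 1.** On bounded intervals, both $N$ and $W$ are bounded above and away from zero, so take $x$ large. Lemma 1 with $m=\lceil t_0x/2\rceil$ gives $N(x)\ge cW(x)$.

For the reverse inequality we construct a mixture, with a parameter $\varepsilon\in[0,1/2]$ for later use. Its weights are a discrete analogue of those in [2]. Its mesh grows with the excess cost, a device familiar from Lipschitz optimization. Put
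$$
r(\theta)^2=\frac1x+\frac{\varepsilon g(\theta)}{C_0(\gamma+1)}.
$$
Choose a minimizer $\theta$ of $g$ on $\Gamma_0$, delete the open ball of radius $r(\theta)$ about it, and repeat on the remaining compact set. This ends with a finite set $F$ having two properties:

- Distinct $\theta,\theta'\in F$ satisfy $|\theta-\theta'|\ge\min\{r(\theta),r(\theta')\}$.
- For each $\eta\in\Gamma_0$ there is a $\theta\in F$ with $|\theta-\eta|<r(\theta)$ and $g(\theta)\le g(\eta)$.

Give each $\theta\in F$ weight $e^{-(1-\varepsilon)xg(\theta)}/Z$ and each point of $\Lambda_1$ weight $1/Z$, where $Z$ normalizes the weights.

Suppose $T<\infty$ and put $\eta=\nabla I(S_T)$. If $\eta\in\Gamma_0$, choose $\theta$ by the second property. For large $x$ we have $C_0r(\theta)^2\le1$, so (4) gives
$$
\theta\cdot S_T\ge(1-C_0r(\theta)^2)(\gamma+g(\theta))x\ge\gamma x+(1-\varepsilon)xg(\theta)-C.
$$
If $\eta\notin\Gamma_0$, use (5) instead. In both cases (2) yields
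$$
L\le CZe^{-\gamma x}. \tag{11}
$$
With $\varepsilon=0$ we have $Z\le W(x)+|\Lambda_1|\le CW(x)$, because $W\ge1$. Taking expectations in (11) gives $N(x)\le CW(x)$. The last assertion of the proposition follows from the packing bound. □

**Proof of Theorem 1.** We begin with (ii). Use the mixture just constructed, with $\varepsilon=1/(2\ell(x))$. The set $F$ splits into boundedly many $(x/2)^{-1/2}$-separated sets. Hölder's inequality and Proposition 1 therefore give
$$
\sum_{\theta\in F}e^{-(1-\varepsilon)xg(\theta)}
\le\Big(\sum_{\theta\in F}e^{-xg(\theta)}\Big)^{1-2\varepsilon}\Big(\sum_{\theta\in F}e^{-xg(\theta)/2}\Big)^{2\varepsilon}
\le CN(x)\Big(\frac{N(x/2)}{N(x)}\Big)^{2\varepsilon}.
$$
The last factor is at most $e$. So $Z\le CN(x)$, and (11) becomes $L\le C\alpha(x)$. All twists lie in the fixed compact subset $\Gamma_0\cup\Lambda_1$ of $\Gamma_+$. Wald's identity and the bound (8) then give $E_QT\le Cx$.

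To count the twists, note that at most $eW(x)$ points of $F$ have $g\le1/x$. For $v=2^{-j}x$, the points with $1/(2v)<g\le1/v$ are $c(\varepsilon/v)^{1/2}$-separated. They split into at most $C\varepsilon^{-(d-1)/2}$ sets that are $v^{-1/2}$-separated, and each of these has at most $eW(v)$ points. Summing over $1\le j\le\lceil\log_2x\rceil$ and using Proposition 1 proves (ii).

For (i), let $n$ be the largest size of a $v^{-1/2}$-separated subset of $\{g\le1/v\}$, the maximum being taken also over $v\in[1,x]$. We claim that
$$
\bar N(x)\le Cn. \tag{12}
$$
Let $1\le x'\le x$, and consider an $(x')^{-1/2}$-separated subset of $\Gamma_0$. The packing bound, used with $v=\max(x'/j,1)$, shows that at most $Cj^{(d-1)/2}n$ of its points have $g\le j/x'$. Hence $W(x')\le Cn\sum_{j\ge1}j^{(d-1)/2}e^{1-j}$. Since $N$ is bounded on $(0,1]$, (12) follows.

Fix $v$ and a set $F$ attaining $n$. Because $M_K\ge1$, we may assume that $n/K$ exceeds a large constant. Take $a=1/2$ and $m=\lceil t_0x/2\rceil$. Given a $K$-mixture, let $\theta_k$ minimize $J_k$ over $F$. Lemma 2 gives $2J_k(\theta)\ge c\sqrt x\,|\theta-\theta_k|$ on $F$, so
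$$
A(Q_k,\theta)\le\exp(-2c_1x|\theta-\theta_k|^2)
$$
for some $c_1>0$. Since $x\ge v$, the packing bound gives, for every $\lambda\ge0$,
$$
\sum_{\theta\in F:\ |\theta-\theta_k|\ge\lambda/\sqrt v}A(Q_k,\theta)\le Ce^{-c_1\lambda^2x/v}. \tag{13}
$$

Set $\lambda=c_2(n/K)^{1/(d-1)}$. If $c_2$ is small, at most $n/4$ points of $F$ lie within $\lambda/\sqrt v$ of some $\theta_k$. By (13) at $\lambda=0$, at most $CK\le n/4$ points satisfy $\sum_kA(Q_k,\theta)>1$. Discard both kinds, leaving a set $F'$ with $|F'|\ge n/2$.

On $F'$, (6) and Cauchy–Schwarz give $A(Q,\theta)^2\le\sum_kw_kA(Q_k,\theta)$. So (13) implies $\sum_{F'}A(Q,\theta)^2\le Ce^{-c_1\lambda^2x/v}$. Lemma 1 and one more application of Cauchy–Schwarz now give
$$
e^{2\gamma x}E_Q[L^2]\ge ce^{-2x/v}\frac{|F'|^2}{\sum_{F'}A(Q,\theta)^2}\ge cn^2\exp\{(c_1\lambda^2-2)x/v\}.
$$
Here $\lambda$ is large and $x/v\ge1$. Dividing by $N(x)^2$ and using (12) proves (i). □

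For the rest of the paper the exit is simple. Choose a basis $e_1,\dots,e_{d-1}$ of $\theta_*^\perp$ that is orthonormal for $\nabla^2I(y_*)$ and in which $\gamma\nabla^2h(y_*)$ is diagonal with entries $\kappa_i$. For small $z\in\mathbb R^{d-1}$ set
$$
y_z=\frac{y_*+\sum_iz_ie_i}{h(y_*+\sum_iz_ie_i)},\qquad\theta_z=\nabla I(y_z).
$$
These parametrize neighborhoods of $y_*$ in $\{h=1\}$ and of $\theta_*$ in $\Gamma_0$. Moreover, $y_z=t(\theta_z)\mu_{\theta_z}$, and $\partial y_z/\partial z_i=e_i$ at $z=0$. As $z,\sigma\to0$,
$$
g(\theta_z)=I(y_z)-\gamma=\tfrac12\sum_i(1-\kappa_i)z_i^2+o(|z|^2), \tag{14}
$$
$$
I(y_z)-\theta_\sigma\cdot y_z=(\tfrac12+o(1))|z-\sigma|^2. \tag{15}
$$
The first is the Taylor expansion of $I-\gamma h$ at $y_*$. The second is that of $I$ at $y_\sigma$, using $I(y_\sigma)=\theta_\sigma\cdot y_\sigma$. Comparing (15) with (3) shows that $|\theta_z-\theta_\sigma|\asymp|z-\sigma|$. With (9), the same comparison gives
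$$
t(\theta_*)\,\Delta(\theta_z,\theta_\sigma)^2\ge(1-o(1))|z-\sigma|^2. \tag{16}
$$

**Proof of Proposition 2.** By (14), uniqueness of the minimizer and compactness, $g(\theta)\ge c|\theta-\theta_*|^2$ on $\Gamma_0$. The packing bound makes $W$ bounded, and Proposition 1 applies. Under $P_{\theta_*}$, the strong law gives $T/x\to t(\theta_*)$ and $S_T/x\to y_*$. Hence $-x^{-1}\log L=\theta_*\cdot S_T/x\to\gamma$. □

The remaining upper bounds all follow from one lemma. Take $z_0>0$ so small that, for $|z|,|\sigma|\le z_0$, we have $\theta_\sigma\cdot y_z>0$ and the left side of (15) is at most $|z-\sigma|^2$.

**Lemma 3.** *Let $\mathcal G$ be a finite subset of $\{|\sigma|\le z_0\}$ with $\sum_{\sigma\in\mathcal G}(1+\sqrt x|\sigma|)^{-1}\le C_1$, and let $B\ge0$. Suppose that for each $|z|\le z_0$ there is a $\sigma\in\mathcal G$ with $|\sigma|\le2|z|$ and*
$$
x\,[I(y_z)+\theta_\sigma\cdot y_z-2\gamma]\ge c_1\sqrt x\,|z|-B. \tag{17}
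$$
*Then some mixture of at most $|\mathcal G|+K_0$ twists has $E_Q[L^2]\le Ce^B\alpha^2(x)$. Apart from the model, $K_0$ and $C$ depend only on $z_0$, $c_1$ and $C_1$.*

**Proof.** Choose $\delta>0$ with $g\ge\delta$ on $\Gamma_+\setminus\{\theta_z:|z|<z_0\}$. Give $\theta_\sigma$ a weight proportional to $(1+\sqrt x|\sigma|)^{-1}$ for $\sigma\in\mathcal G$, and give each point of $\Lambda_\delta$ a weight proportional to $1$. The normalizing constant is bounded. By (5), $L\le Ce^{-\gamma x}$ unless $S_T=h(S_T)y_z$ for some $|z|\le z_0$.

Partition the ball $|z|\le z_0$ by the lattice cubes of side $x^{-1/2}$, indexed by $l\in\mathbb Z^{d-1}$, and fix a point $z(l)$ in each nonempty piece. If the exit coordinate $z$ lies in piece $l$, then $\theta_{z(l)}\cdot y_z\ge I(y_z)-d/x$. With $\sigma$ as in (17), and since $h(S_T)>x$,
$$
(\theta_\sigma+\theta_{z(l)})\cdot S_T\ge2\gamma x+c_1|l|-B-C.
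$$
On this event, therefore,
$$
L\le C(1+|l|)e^{-\theta_\sigma\cdot S_T}\le C(1+|l|)e^{B-c_1|l|-2\gamma x}\,e^{\theta_{z(l)}\cdot S_T}.
$$
The event's contribution to $E_Q[L^2]$ is the $P$-expectation of $L$ over it. Also $E[e^{\theta\cdot S_T};T<\infty]\le1$ for $\theta\in\Gamma$. Summing over $l$ gives $E_Q[L^2]\le Ce^{B-2\gamma x}$. Finally, $\alpha(x)\ge ce^{-\gamma x}$. □

**Proof of Theorem 2.** For $|\sigma|\le2|z|$, (14) and (15) give
$$
I(y_z)+\theta_\sigma\cdot y_z-2\gamma=\sum_i(1-\kappa_i)z_i^2-\tfrac12|z-\sigma|^2+o(|z|^2). \tag{18}
$$
In case (i), this is at least $c|z|^2$ when $\sigma=0$ and $z_0$ is small. Since $x|z|^2\ge\sqrt x|z|-1$, Lemma 3 applies with $\mathcal G=\{0\}$. The resulting mixture does not depend on $x$.

In the other two cases put $\rho'=(r-1)/(r+1)$, and identify real numbers with points on the first coordinate axis.

For (iii), we have $\rho'<\rho$. Let
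$$
\mathcal G=\{0\}\cup\{\pm z_0r^{-j}:0\le j\le j_1\},\qquad \zeta=z_0r^{-j_1},
$$
where $j_1$ is the largest integer with $\zeta\ge x^{-1/2}$ and $2j_1+3+K_0\le K$. For large $K$ and $x$ we have $j_1\ge0$, and maximality gives $x\zeta^2\le r^2+Cxr^{-K}$. The sum in Lemma 3 is bounded by a geometric series.

If $|z_1|<\zeta$, choose $\sigma=0$. Otherwise, the nonzero grid point $\sigma$ nearest to $z_1$ satisfies $|z_1-\sigma|\le\rho'|z_1|$. In either case, (18) is at least
$$
\tfrac12(\rho^2-\rho'^2)z_1^2+\sum_{i\ge2}(\tfrac12-\kappa_i)z_i^2-\tfrac12\zeta^2-o(|z|^2).
$$
This is at least $c|z|^2-\zeta^2$ if $z_0$ was chosen small enough, depending only on $r$ and the model. Lemma 3 applies with $B=C+x\zeta^2$ and proves (iii).

For (ii), we have $\rho'>\rho$. Choose $\rho<\rho_1<\rho_2<\rho'$, and then $a\in(0,1)$ with $(1-a)\rho_2^2>\rho_1^2$. Consider the test points
$$
\pm z_0r^{-j},\qquad0\le j\le\lfloor K/2\rfloor .
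$$
There are more than $K$ of them, and any two satisfy $|z-z'|\ge\rho'(|z|+|z'|)$.

Take $m=\lfloor bx\rfloor$ with $b<t(\theta_*)$ sufficiently close to $t(\theta_*)$, and then take $z_0$ small. For large $x$, Lemma 1 applies to each singleton $\{\theta_z\}$. By (14) and (16), distinct test points also satisfy
$$
2g(\theta_z)\le\tfrac12\rho_1^2z^2,\qquad
\sqrt m\,\Delta(\theta_z,\theta_{z'})>\rho_2\sqrt x\,(|z|+|z'|).
$$
None of these choices depends on $K$.

By Lemma 2, each component has $J_k(\theta_z)\le\rho_2\sqrt x|z|$ at no more than one test point. Hence at some test point $z$ this inequality fails for every $k$. There, (6) gives
$$
A(Q,\theta_z)\le K\exp\{-\tfrac12a(1-a)\rho_2^2xz^2\},
$$
and Lemma 1 gives
$$
e^{2\gamma x}E_Q[L^2]\ge c(8K)^{-1/a}\exp\big\{\tfrac12\big((1-a)\rho_2^2-\rho_1^2\big)xz^2\big\}.
$$
Since $z^2\ge z_0^2r^{-K}$ and $N$ is bounded, the inequality in (ii) follows. Its right side grows exponentially for bounded $K$, and tends to infinity for $K\le\log x/(2\log r)$. The matching upper bound $O(\log x)$ is Corollary 1(iii). □

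**Proof of Theorem 3.** Now $z$ is a scalar. The function $\Phi(y_z)$ is analytic and, by (18), is $o(z^2)$. Thus $|\Phi(y_z)|\le C|z|^3$.

We first prove the upper bounds. Differentiating $\psi(\theta_v)=0$ gives $\dot\theta_v\cdot y_v=0$. Also $\dot\theta_v\cdot\dot y_{v'}\to1$ as $v,v'\to0$. For $z_0$ small and $0\le\sigma\le z\le z_0$, it follows that
$$
(\theta_\sigma-\theta_*)\cdot y_z=\int_0^\sigma\dot\theta_v\cdot(y_z-y_v)\,dv\ge\frac23\int_0^\sigma(z-v)\,dv\ge\frac{\sigma z}3 .
$$
The same bound holds for $-z_0\le z\le\sigma\le0$. In both cases,
$$
I(y_z)+\theta_\sigma\cdot y_z-2\gamma\ge\Phi(y_z)+\sigma z/3. \tag{19}
$$

For $|z|<x^{-1/2}$, the choice $\sigma=0$ satisfies (17) with bounded $B$. In case (i), (19) handles all other $z$ with $\sigma=\pm x^{-1/2}$. So Lemma 3 applies with $\mathcal G=\{0,\pm x^{-1/2}\}$.

In case (ii), put $\sigma_0=x^{-1/2}$ and $\sigma_{j+1}=\sigma_j^{2/3}$. Let $\mathcal G$ consist of $0$ and the points $\pm\sigma_j$ with $\sigma_j\le z_0$. It has $O(\log\log x)$ points. If $z_0\le1/8$, the $\sigma_j$ at least double at each step, so the sum in Lemma 3 is bounded. For $\sigma_j\le|z|\le\min(\sigma_{j+1},z_0)$ and $z_0$ small,
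$$
|\Phi(y_z)|\le C\sigma_j|z|^{3/2}\le\sigma_j|z|/12 .
$$
Then (19), with $\sigma=\sigma_j\operatorname{sign}z$, gives (17) with $c_1=1/4$. This proves the upper bound in (ii).

For the lower bound, analyticity lets us assume, after reversing $e_1$ if necessary, that $\Phi(y_z)\le-cz^n$ on $(0,z_0]$ for some integer $n\ge3$. Take $a=x^{-1/4}\le1/2$. Let $q_k$ be the density of the absolutely continuous part of the increment law under $Q_k$. Write $p_z=p_{\theta_z}$, so that $p_0=p_{\theta_*}$, and set
$$
b_k(z)=-a^{-1}\log E[q_k^ap_z^{1-a}].
$$
Say that component $k$ *serves* $z\in(0,z_0]$ if
$$
t(\theta_z)\,b_k(z)\le2g(\theta_z)+\tfrac12|\Phi(y_z)| .
$$
We claim that, for $z_0$ small, no component serves both $z'$ and $z$ when $\max(a,z')\le z^{n+1}$.

Suppose $k$ serves $z'$, and let $\|\cdot\|$ be the $L^2$ norm under the law of $X_1$. Jensen's inequality gives
$$
E[q_k^ap_{z'}^{1-a}]\le\big(E\sqrt{q_kp_{z'}}\big)^{2a}\le\exp\big(-a\|\sqrt{q_k}-\sqrt{p_{z'}}\|^2\big).
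$$
So $\|\sqrt{q_k}-\sqrt{p_{z'}}\|^2\le b_k(z')\le Cz'^2$. In addition,
$$
\|\sqrt{p_{z'}}-\sqrt{p_0}\|^2=2-2e^{\psi((\theta_{z'}+\theta_*)/2)}\le Cz'^2 .
$$
Hence $\|\sqrt{q_k}-\sqrt{p_0}\|\le Cz'$.

Concavity of $v\mapsto v^{2a}$ gives $q_k^a\le p_0^a+2ap_0^{a-1/2}(\sqrt{q_k}-\sqrt{p_0})$. The norm $\|p_0^{a-1/2}p_z^{1-a}\|$ is bounded because $\psi$ is finite near $\theta_*$. By Cauchy–Schwarz and Taylor's theorem,
$$
E[q_k^ap_z^{1-a}]\le e^{\psi(\theta_z+a(\theta_*-\theta_z))}+Caz'
\le1-a(\theta_z-\theta_*)\cdot\mu_{\theta_z}+Ca(a+z').
$$
Since $t(\theta_z)(\theta_z-\theta_*)\cdot\mu_{\theta_z}=I(y_z)-\theta_*\cdot y_z=2g(\theta_z)+|\Phi(y_z)|$, we obtain
$$
t(\theta_z)\,b_k(z)\ge2g(\theta_z)+|\Phi(y_z)|-Cz^{n+1}.
$$
As $|\Phi(y_z)|\ge cz^n$, this proves the claim.

Now take the test points $z_j=z_0^{(n+1)^j}$, $0\le j\le K$. If $K\le c\log\log x$ with $c$ small, then $z_K^{n+1}\ge a$ for large $x$. Each component serves at most one test point, so some test point $z$ is served by none. Apply Lemma 1 to $\{\theta_z\}$ with $m=\lfloor t(\theta_z)x-x^{3/4}\rfloor$. Since $A(Q_k,\theta_z)=e^{-amb_k(z)}$, (6) gives
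$$
e^{2\gamma x}E_Q[L^2]\ge c\exp\big\{cxz^n-Cx^{3/4}-x^{1/4}\log(8K)\big\}.
$$
Finally, $xz^n\ge x^{1-n/(4n+4)}$, and this exponent exceeds $3/4$. Proposition 2 completes the proof. □
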